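# A Uniform Duality Theory for Linearly Constrained Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines all closed proper convex functions on $R^n$ whose linearly constrained programs obey duality bounds that are uniform in the right-hand side and the price vector. They are exactly the functions satisfying an exchange inequality with respect to finitely many hyperplanes. The class contains the separable functions, is closed under conjugation, and can be recognized from programs with a single constraint. For Legendre functions in the class, the attainment and zero-gap theorems of Ben-Tal, Barzilai and Charnes hold in exact form with no orthogonality assumption. Under their orthogonality condition, the dual gradient bounds the primal error even when the dual has no solution. No Legendre function outside the class admits such a uniform error bound for every constraint matrix.

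**Key Words:** Convex Programming, Duality, Error Bounds

## 1. Introduction

Ben-Tal, Barzilai and Charnes [1] studied the program

$$\text{(P)}\qquad \inf\{f(x)-\langle c,x\rangle:\ Ax=b\}$$

for a function $f$ of Legendre type. (They absorb the price vector $c$ into $f$.) Under an *orthogonality condition* they proved that the dual is essentially unconstrained: its solutions are the interior critical points of its objective. Under the same condition, a feasible (P) is solvable with no duality gap, and the dual is solvable exactly when (P) is superconsistent. For separable $f$ they also showed that primal feasibility is equivalent to dual boundedness.

This theory is qualitative, as are the later zero-gap theorems in [13], [3], [18], [4]. It leaves three questions open.

- How large is the dual solution?
- How fast does the gap close when there is no dual solution?
- How close to the primal solution does a small dual gradient bring us?

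In linear programming, questions of this kind are answered by constants that depend on $A$ alone [5], [10]. Related bounds are known for separable objectives [7], [8], for weighted least squares [15], [17], [2], [6], and for the entropy [16]. All these results give sufficient conditions. The nearest converse known to us concerns sets: Walkup and Wets [19] characterized polyhedra by the Lipschitz behavior of their cross-sections.

In this paper we give a condition on a closed proper convex $f$ that is *necessary and sufficient* for such bounds to hold for every $A$, with constants independent of $b$ and $c$ (Theorem 4.7). We call it conformal convexity. One consequence is that a multiplier bound for each single constraint already forces all the bounds for all systems of constraints. For conformally convex Legendre functions, which include every example in [1], we obtain a quantitative form of the theory of [1] (Theorem 5.2). For the remaining Legendre functions we show that this form is false (Theorem 5.3); their qualitative theory is left as it stands in [1].

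The exchange inequality defining the class has been used in integer programming [11], [9]. Our sufficiency proof follows the sensitivity arguments of [5], [8] and uses Rockafellar's elementary vectors [13]. The main contribution is the necessity: a finite system of hyperplanes is constructed from bounds that assume no polyhedral or separable structure.

## 2. Uniformly Bounded Duals

Throughout, $f$ is a closed proper convex function on $R^n$, $f^*$ is its conjugate, $A$ is an $m\times n$ matrix, and $|\cdot|$ is the Euclidean norm. We write $\varphi=f-\langle c,\cdot\rangle$. The dual of (P) is

$$\text{(D)}\qquad \sup_y\ h(y),\qquad h(y)=\langle b,y\rangle-f^*(c+A^Ty).$$

A program is *feasible* if its objective is finite at some point satisfying its constraints. Optimal solutions are understood to be feasible.

The residual

$$r(x,\xi)=f(x)+f^*(\xi)-\langle x,\xi\rangle$$

is non-negative. It vanishes if and only if $\xi\in\partial f(x)$, or equivalently $x\in\partial f^*(\xi)$. If $x$ is feasible for (P), then

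$$\varphi(x)-h(y)=r(x,c+A^Ty).\tag{2.1}$$

**Definition 2.1.** We say that $f$ has one of the following properties *for the matrix $A$* if there is a $\kappa>0$ with which it holds for all $b$ and $c$.

**(B)** *Gap bound.* If $x_0$ is feasible for (P) and $\xi\in\operatorname{dom}f^*$, there is a $y$ with

$$|y|\le\kappa|\xi-c|,\qquad h(y)\ \ge\ \inf(\mathrm P)-r(x_0,\xi).$$

**(M)** *Multiplier bound.* If $x_0$ is feasible for (P), $\xi\in\partial f(x_0)$, and (D) is feasible, then (D) has an optimal solution with $|y|\le\kappa|\xi-c|$.

**(S)** *Sensitivity bound.* If $x$ is optimal for (P), and (P) is feasible with right-hand side $b'$, then the latter program has an optimal solution $x'$ with $|x'-x|\le\kappa|b'-b|$.

By weak duality, (B) implies (M). For $A=I$, (2.1) shows that (B) holds with equality at $y=\xi-c$. Thus (B) says that, up to the factor $\kappa$ in the size of $y$, the gap closes at least as fast as it does for the trivial constraint $x=x_0$.

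### Legendre objectives

The function $f$ is of *Legendre type* if it is essentially smooth, and strictly convex on $\operatorname{int}\operatorname{dom}f$. Then $f^*$ is also of Legendre type. Moreover, $\partial f$ equals $\{\nabla f\}$ on $\operatorname{int}\operatorname{dom}f$ and is empty elsewhere, and $\nabla f^*=(\nabla f)^{-1}$ [12, §26]. Put

$$Y=\{y:\ c+A^Ty\in\operatorname{int}\operatorname{dom}f^*\},\qquad x_y=\nabla f^*(c+A^Ty)\quad(y\in Y).$$

The *orthogonality condition* of [1] is equivalent to $Y\ne\emptyset$. Program (P) is *superconsistent* if $Ax=b$ for some $x\in\operatorname{int}\operatorname{dom}f$. For $y\in Y$ we have $\nabla h(y)=b-Ax_y$. By (2.1),

$$x_y\ \text{is the unique optimal solution of (P) with right-hand side } Ax_y.\tag{2.2}$$

## 3. Examples of Legendre Objectives

**Example 1.** The four examples of [1] have separable objectives. Two representatives, on $x\ge0$, are

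$$\sum_i(x_i\log x_i-x_i)\qquad\text{and}\qquad-\sum_i\sqrt{x_i}.$$

**Example 2.** Let $s_1,\dots,s_p$ be affine functions that are all positive at some point, and let $d_1,\dots,d_q\in R^n$. On the polyhedron $\{x:s_j(x)\ge0\ \forall j\}$ consider the non-separable function

$$f(x)=\sum_j s_j(x)\log s_j(x)+\log\sum_k\exp\langle d_k,x\rangle+\Big(|x|^2+\sqrt{1+|x|^2}\Big).$$

**Example 3.** On the unit disc in $R^2$ let $f(x)=-\sqrt{1-|x|^2}$, so that $f^*(\xi)=\sqrt{1+|\xi|^2}$. Take $A=(1,0)$, $0<b<1$ and $x_0=(b,0)$. Then

$$\xi=\nabla f(x_0)=(t,0),\qquad t=b/\sqrt{1-b^2}.$$

For $c=(t,1)$ the dual is to maximize $by-\sqrt{2+(t+y)^2}$, and its solution is $y=(\sqrt2-1)t$. This tends to infinity as $b\to1$, while $|\xi-c|=1$. So (M) fails, although the dual is unconstrained.

**Example 4.** Let $f(x)=\exp|x|^2$ on $R^2$. Both $f$ and $f^*$ are finite and differentiable everywhere.

## 4. Conformally Convex Functions

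**Definition 4.1.** A *frame* is a finite set $V$ spanning $R^n$. Two vectors $g,d$ *conform* if $\langle v,g\rangle\langle v,d\rangle\ge0$ for all $v\in V$. The function $f$ is *conformally convex* if, for some frame,

$$f(x+g)+f(x+d)\ \le\ f(x)+f(x+g+d)\tag{4.1}$$

for all $x$ and all conforming $g,d$.

The following facts are immediate.

a) If $\psi$ is a closed convex function of one variable, then $\psi(\langle a,x\rangle)$ satisfies (4.1) for any frame containing $a$. In particular, (4.1) is unaffected by adding a linear function to $f$.

b) A proper finite sum of conformally convex functions is conformally convex: take the union of the frames. This covers all separable functions.

c) If $f$ is conformally convex with frame $V$, so is $f(Tx+x_0)$ whenever it is proper: take $T^TV$ together with the coordinate vectors.

Given $V$ and $A$, let $V'$ consist of $V$ and the rows of $A$. Call $z\neq0$ *elementary* if it is orthogonal to $n-1$ linearly independent members of $V'$. The elementary vectors lie on finitely many lines. Put

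$$\kappa(V,A)=\sqrt m\,\max\{|z|/\|Az\|_1:\ z\text{ elementary},\ Az\ne0\},$$

with $\kappa(V,0)=1$.

**Lemma 4.2.** *Every $u\in R^n$ is a sum $g+d$ of conforming vectors with $Ag=0$ and $|d|\le\kappa(V,A)|Au|$.*

**Proof.** Let $\Gamma$ be the set of $z$ such that, for every $v\in V'$, $\langle v,z\rangle\ge0$ if $\langle v,u\rangle\ge0$, and $\langle v,z\rangle\le0$ if $\langle v,u\rangle\le0$. This is a pointed polyhedral cone containing $u$. Any two of its members conform, and its extreme rays consist of elementary vectors. So $u=\sum z_j$ with elementary $z_j\in\Gamma$.

Let $g$ be the sum of those $z_j$ with $Az_j=0$, and let $d=u-g$. No cancellation occurs in any coordinate of $\sum Az_j$. Hence

$$|d|\le\frac{\kappa(V,A)}{\sqrt m}\sum_j\|Az_j\|_1=\frac{\kappa(V,A)}{\sqrt m}\|Au\|_1\le\kappa(V,A)|Au|.\qquad\square$$

**Theorem 4.3.** *If $f$ is conformally convex with frame $V$, then* (B), (M) *and* (S) *hold for every $A$, with $\kappa=\kappa(V,A)$.*

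**Proof.** Let $x_0$ be feasible for (P) and let $x\in\operatorname{dom}f$. Decompose $x-x_0=g+d$ by Lemma 4.2. Then $A(x_0+g)=b$, so (4.1) gives

$$\varphi(x)\ \ge\ \inf(\mathrm P)+\varphi(x_0+d)-\varphi(x_0),\qquad A(x_0+d)=Ax,\qquad|d|\le\kappa|Ax-b|.\tag{4.2}$$

Here we may assume that $\inf(\mathrm P)$ is finite, since otherwise (B) holds with $y=0$ and (S) is vacuous.

To prove (B), put $\rho=|\xi-c|$. Fenchel's inequality gives

$$\varphi(x_0+d)-\varphi(x_0)\ \ge\ \langle\xi-c,d\rangle-r(x_0,\xi).$$

Combining this with (4.2),

$$\inf_x\{\varphi(x)+\kappa\rho|Ax-b|\}\ \ge\ \inf(\mathrm P)-r(x_0,\xi).$$

The penalty term is finite everywhere. By Fenchel's duality theorem [12, Corollary 31.2.1], the left side equals $\max\{h(y):|y|\le\kappa\rho\}$. This proves (B), and hence (M).

To prove (S), take $x_0$ optimal and $Ax=b'$. Then (4.2) gives $\varphi(x_0+d)\le\varphi(x)$. So the infimum for $b'$ is unchanged if we restrict to the compact set

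$$\{x':Ax'=b',\ |x'-x_0|\le\kappa|b'-b|\}.$$

It is attained there, because $\varphi$ is closed. $\square$

For the converse we need a condition that involves one direction at a time. For a unit vector $e$ and $\delta>0$ define the open cone

$$K(e,\delta)=\{te+z:\ z\perp e,\ |z|<\delta t\}.$$

**Definition 4.4.** The function $f$ satisfies the *cone condition* if for every unit vector $e$ there is a $\delta(e)>0$ such that

$$\xi\in\partial f(x),\quad \xi'\in\partial f(x'),\quad x'-x\in K(e,\delta(e))\quad\Longrightarrow\quad\langle\xi'-\xi,e\rangle\ge0.$$

No continuity or positive lower bound is required of $\delta(\cdot)$. The next lemma, a simplicial variant of Cousin's covering lemma, nevertheless extracts a finite structure from it.

**Lemma 4.5.** *Let each point $p$ of a polytope $Q\subset R^n$ be assigned a neighborhood $W(p)$. Then $Q$ is covered by finitely many sets $\operatorname{conv}\{p_0,\dots,p_k\}$ with $p_i\in Q$ and $p_j\in W(p_i)$ for all $i\le j$.*

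**Proof.** We use induction on $\dim Q$, the case of a point being trivial. For each $p\in Q$ choose a closed cube centered at $p$ and contained in $W(p)$. Finitely many of these cubes cover $Q$.

Let $Q'$ be the intersection of $Q$ with one of them, with center $p$. It is a polytope of the same dimension as $Q$, and it is the union of the sets $\operatorname{conv}(\{p\}\cup F)$, where $F$ runs over its facets. Cover each $F$ by the induction hypothesis, and place $p$ at the head of each resulting list of points. Since $F\subset W(p)$, the new lists have the required property. $\square$

**Theorem 4.6.** *If $f$ satisfies the cone condition, then it is conformally convex, with a frame that depends only on $\delta(\cdot)$.*

**Proof.** *Step 1: smoothing.* For $\lambda>0$ let

$$f_\lambda(w)=\min_x\{f(x)+|w-x|^2/(2\lambda)\}.$$

This Moreau envelope is finite, convex and continuously differentiable, and $f_\lambda\uparrow f$ as $\lambda\downarrow0$. If $\xi=\nabla f_\lambda(w)$, then $\xi\in\partial f(w-\lambda\xi)$ [14, Theorems 1.25 and 2.26]. We claim that

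$$w'-w\in K(e,\delta(e)/2)\quad\Longrightarrow\quad\langle\nabla f_\lambda(w')-\nabla f_\lambda(w),e\rangle\ge0.\tag{4.3}$$

Write $w'-w=te+z$ with $z\perp e$ and $|z|<\delta(e)t/2$. Let $\xi,\xi'$ be the two gradients, and put

$$\eta=\lambda(\xi'-\xi),\qquad u=(w'-\lambda\xi')-(w-\lambda\xi)=te+z-\eta.$$

Suppose that $\langle\eta,e\rangle<0$. Monotonicity of $\partial f$ gives $\langle u,\eta\rangle\ge0$, so

$$|\eta|^2\le t\langle e,\eta\rangle+\langle z,\eta\rangle\le|z||\eta|.$$

Thus $|\eta|\le|z|$. It follows that $\langle u,e\rangle>t$, while the component of $u$ orthogonal to $e$ has norm at most $2|z|<\delta(e)t$. So $u\in K(e,\delta(e))$, and the cone condition gives $\langle\eta,e\rangle\ge0$. This contradiction proves (4.3).

*Step 2: compatible directions.* Call $g$ and $d$ *compatible* if

$$f_\lambda(x+sg)+f_\lambda(x+td)\le f_\lambda(x)+f_\lambda(x+sg+td)$$

for all $x$, all $\lambda>0$ and all $s,t\ge0$. The relation is symmetric. It says that each function $x\mapsto f_\lambda(x+td)-f_\lambda(x)$ is non-decreasing in the direction $g$. Therefore the vectors compatible with a given vector form a convex cone.

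For a unit vector $e$,

$$f_\lambda(x+te)-f_\lambda(x)=\int_0^t\langle\nabla f_\lambda(x+\tau e),e\rangle\,d\tau .$$

By (4.3), each $p\ne0$ is thus compatible with every member of its neighborhood

$$W(p)=K\big(p/|p|,\ \delta(p/|p|)/2\big).$$

*Step 3: the frame.* Apply Lemma 4.5 to each facet of the cube $[-1,1]^n$, and form the cones generated by the resulting lists. We obtain finitely many polyhedral cones $\Gamma_j$ covering $R^n$. Any two generators of the same $\Gamma_j$, equal or not, are compatible. By Step 2, so are any two members of $\Gamma_j$.

Write $\Gamma_j=\{u:\langle v,u\rangle\ge0\ \ \forall v\in V_j\}$ with $V_j$ finite. Let $V$ be the union of the $V_j$ and the coordinate vectors. This frame depends only on $\delta(\cdot)$.

Suppose $g,d$ conform, and choose $j$ with $g+d\in\Gamma_j$. For $v\in V_j$, the numbers $\langle v,g\rangle$ and $\langle v,d\rangle$ have non-negative sum and product, so both are non-negative. Hence $g,d\in\Gamma_j$, and (4.1) holds for every $f_\lambda$. Letting $\lambda\downarrow0$ gives (4.1) for $f$. $\square$

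We can now state the main result.

**Theorem 4.7.** *For a closed proper convex function $f$ on $R^n$, the following are equivalent.*

(i) *$f$ is conformally convex.*

(ii) *$f^*$ is conformally convex.*

(iii) *$f$ has* (B) *for every $A$.*

(iv) *$f$ has* (M) *for every $A$.*

(v) *$f$ has* (M) *for every $A$ with a single row.*

(vi) *$f$ has* (S) *for every $A$.*

(vii) *$f$ satisfies the cone condition.*

**Proof.** Theorem 4.3 gives (i)$\Rightarrow$(iii) and (i)$\Rightarrow$(vi). Clearly (iii)$\Rightarrow$(iv)$\Rightarrow$(v). Theorem 4.6 gives (vii)$\Rightarrow$(i).

(v)$\Rightarrow$(ii). Let $e$ be a unit vector, and let $\kappa$ be the constant in (M) for $A=e^T$. Suppose that

$$x\in\partial f^*(\xi),\qquad x'\in\partial f^*(\xi'),\qquad \xi'-\xi=te+z,\qquad z\perp e,\qquad \kappa|z|<t.$$

Take $b=\langle e,x\rangle$ and $c=\xi+z$. Then (D) is feasible, since $c+te=\xi'$. By (M), applied with $x_0=x$, it has an optimal solution $y\le\kappa|z|<t$. Using the subgradient $x'$,

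$$0\le h(y)-h(t)=b(y-t)-f^*(c+ye)+f^*(\xi')\le(t-y)\langle x'-x,e\rangle.$$

So $f^*$ satisfies the cone condition with $\delta(e)=1/\kappa$, and Theorem 4.6 gives (ii).

We have now shown that (i) implies (ii). Applying this to $f^*$ gives (ii)$\Rightarrow$(i).

(vi)$\Rightarrow$(vii). Let $A$ be the orthogonal projection onto $e^\perp$, with constant $\kappa$. Suppose that

$$\xi\in\partial f(x),\qquad \xi'\in\partial f(x'),\qquad x'-x=te+z,\qquad z\perp e,\qquad \kappa|z|<t.$$

With $c=\xi$, the point $x$ minimizes $\varphi$ on all of $R^n$, and in particular it is optimal for the right-hand side $Ax$. By (S), the program with right-hand side $Ax'=Ax+z$ has an optimal solution $x''=x+se+z$ with $s\le\kappa|z|<t$. Therefore

$$0\ge\varphi(x'')-\varphi(x')\ge(s-t)\langle\xi'-\xi,e\rangle,\tag{4.4}$$

and $\langle\xi'-\xi,e\rangle\ge0$. $\square$

The next proposition gives two practical tests.

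**Proposition 4.8.**

(a) *Let $f$ be essentially smooth, and $C^2$ on $\operatorname{int}\operatorname{dom}f$. Then $f$ is conformally convex if and only if there are finitely many vectors $w_i$ such that every Hessian $\nabla^2f(x)$ is a non-negative combination of the matrices $w_iw_i^T$.*

(b) *If $f$ is conformally convex and $\operatorname{int}\operatorname{dom}f\ne\emptyset$, then $\operatorname{cl}\operatorname{dom}f$ is a polyhedron.*

**Proof.** (a) Suppose the $w_i$ exist, and let $u=x'-x$ for interior points $x,x'$. Integrating the Hessian along the segment gives

$$\langle\nabla f(x')-\nabla f(x),e\rangle=\sum_i\alpha_i\langle w_i,u\rangle\langle w_i,e\rangle,\qquad\alpha_i\ge0.$$

For small $\delta$, every term is non-negative when $u\in K(e,\delta)$. So the cone condition holds.

Conversely, a second-order expansion of (4.1) shows that each Hessian lies in the cone

$$\mathcal C=\{H=H^T:\ \langle Hg,d\rangle\ge0\ \text{ for all conforming }g,d\}.$$

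Two vectors conform exactly when they lie in a common cone $\{u:\sigma_v\langle v,u\rangle\ge0\ \forall v\in V\}$, with signs $\sigma_v=\pm1$. It suffices to test the generators of these finitely many cones, so $\mathcal C$ is polyhedral. Its members are positive semidefinite, as we see by taking $g=d$. Writing each generator of $\mathcal C$ as a sum of matrices $ww^T$ produces the $w_i$. Note that they depend only on the frame.

(b) The set $C=\operatorname{cl}\operatorname{dom}f$ is the intersection of its tangent half-spaces, that is, those supporting it at points where the outward unit normal is unique [12, Theorem 18.8]. It suffices to show that such a normal $\nu$, at a point $\bar x$, is parallel to a non-zero member of $V$.

If it is not, choose $u\perp\nu$ with $\langle v,u\rangle\ne0$ for all non-zero $v\in V$. For small $\varepsilon>0$, the vectors $u^\pm=u\pm\varepsilon\nu$ give these inner products the same strict signs. The tangent cone at $\bar x$ is a half-space, so $\bar x+tu^-\in\operatorname{int}C$ for some $t>0$. For small $s>0$, the vectors $d=su^+$ and $g=tu^--d$ conform.

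Take $x_k\in\operatorname{dom}f$ with $x_k\to\bar x$. Eventually $x_k+g+d\in\operatorname{dom}f$, and then $x_k+d\in\operatorname{dom}f$ by (4.1). Hence $\bar x+d\in C$, which contradicts $\langle\nu,d\rangle>0$. $\square$

Let $\mathcal H$ be a set of positive definite matrices. Forsgren and Sporre [6], extending [15], [17], [2], showed that $(AHA^T)^{-1}AH$ is bounded over $H\in\mathcal H$, for each $A$ of full row rank, if $\mathcal H$ lies in a cone generated by finitely many positive semidefinite matrices. Their condition is also necessary.

**Corollary 4.9.** *If $\sup_{H\in\mathcal H}|He|/\langle He,e\rangle<\infty$ for each unit vector $e$, then $\mathcal H$ lies in a cone generated by finitely many matrices $w_iw_i^T$.*

**Proof.** Denote the supremum by $\kappa(e)$. All the functions $\frac12\langle Hx,x\rangle$ satisfy the cone condition with $\delta(e)=1/\kappa(e)$. By Theorem 4.6 they have a common frame, and the proof of Proposition 4.8(a) gives common vectors $w_i$. $\square$

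## 5. Duality Theory

We first record the symmetry between the two programs. Suppose $b=Ax_0$ for some $x_0\in R^n$, and choose a matrix $B$ whose null space is the range of $A^T$. The substitution $\xi=c+A^Ty$ turns (D) into

$$(\mathrm P^*)\qquad\inf\{f^*(\xi)-\langle x_0,\xi\rangle:\ B\xi=Bc\}.$$

The substitution $x=x_0+B^Tw$ turns its dual $(\mathrm D^*)$ into (P). The values are related by

$$\inf(\mathrm P^*)=-\langle c,x_0\rangle-\sup(\mathrm D),\qquad\sup(\mathrm D^*)=-\langle c,x_0\rangle-\inf(\mathrm P).$$

For Legendre $f$, the orthogonality condition for $(\mathrm P^*)$ is the superconsistency of (P). If instead $b$ is outside the range of $A$, then (P) is infeasible, and (D) is unbounded whenever it is feasible.

**Theorem 5.1.** *Let $f$ be conformally convex. If* (P) *or* (D) *is feasible, then $\inf(\mathrm P)=\sup(\mathrm D)$. In particular, when* (D) *is feasible, it is bounded if and only if* (P) *is feasible.*

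**Proof.** If $x_0$ is feasible for (P), then $\inf_\xi r(x_0,\xi)=f(x_0)-f^{**}(x_0)=0$, and (B) gives the equality. If (D) is feasible, we may assume that $b$ is in the range of $A$. Apply the case just proved to $(\mathrm P^*)$, whose objective is conformally convex by Theorem 4.7. $\square$

For separable $f$ this is Rockafellar's monotropic duality theorem [13], and (B) supplies its rate. It contains Theorem 5.3 of [1], with neither separability nor orthogonality assumed.

**Theorem 5.2.** *Let $f$ be of Legendre type and conformally convex with frame $V$, and let $\kappa=\kappa(V,A)$.*

(i) *A feasible* (P) *attains its infimum if and only if the orthogonality condition holds. The optimal solution $x^*$ is then unique.*

(ii) *A feasible* (D) *attains its supremum if and only if* (P) *is superconsistent. In that case, for each feasible $x_0\in\operatorname{int}\operatorname{dom}f$, there is an optimal $y$ with $|y|\le\kappa|\nabla f(x_0)-c|$.*

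(iii) *If* (P) *is feasible and the orthogonality condition holds, then $\inf_{y\in Y}|\nabla h(y)|=0$ and*

$$|x_y-x^*|\ \le\ \kappa\,|\nabla h(y)|\qquad\text{for all }y\in Y,\tag{5.1}$$

*whether or not* (P) *is superconsistent.*

**Proof.** Suppose (P) is feasible and $y\in Y$. By (2.2), the program with right-hand side $Ax_y$ is solvable, so (P) is solvable by (S). Let $x^*$ be any optimal solution. Apply (S) in the opposite direction, from $b$ to $Ax_y$. The uniqueness in (2.2) gives

$$|x_y-x^*|\le\kappa|Ax_y-b|=\kappa|\nabla h(y)|.$$

Now suppose only that (P) has an optimal solution $x^*$. Fix $\hat x\in\operatorname{int}\operatorname{dom}f$, and for $0<t\le1$ put

$$b_t=A\big((1-t)x^*+t\hat x\big).$$

The program with right-hand side $b_t$ is superconsistent, and by (S) it has an optimal solution $x_t$. By Theorem 5.1 its dual is feasible with the same value, and by (M) the dual has an optimal solution $y_t$. From (2.1) we get $x_t\in\partial f^*(c+A^Ty_t)$. Hence $y_t\in Y$ and $x_t=x_{y_t}$.

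So the orthogonality condition holds. Moreover $\nabla h(y_t)=b-b_t\to0$ as $t\downarrow0$, where $h$ is the dual objective for $b$. Since (5.1) holds for every optimal solution, that solution is unique. This proves (i) and (iii).

The equivalence in (ii) is (i) applied to $(\mathrm P^*)$; if $b$ is outside the range of $A$, both sides are false. The bound in (ii) is (M). $\square$

In [1], orthogonality is shown to be necessary for primal attainment only when the minimum is interior, and the necessity of superconsistency is proved under orthogonality. Parts (i) and (ii) remove both restrictions for this class. Part (iii) shows that minimizing $|\nabla h|$, as proposed in [1], solves (P) even when $h$ has no critical point. It cannot be extended to a larger class of Legendre functions.

**Theorem 5.3.** *Let $f$ be of Legendre type. Suppose that for each $A$ there is a $\kappa>0$ such that (5.1) holds for all $b$, $c$ and all optimal solutions $x^*$ of* (P). *Then $f$ is conformally convex.*

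**Proof.** Let $A$ be the orthogonal projection onto $e^\perp$. Let $x,x'\in\operatorname{int}\operatorname{dom}f$ with $x'-x=te+z$, $z\perp e$ and $\kappa|z|<t$. Take $c=\nabla f(x)$ and $b=Ax'$.

Since $c\in\operatorname{int}\operatorname{dom}f^*$, the function $\varphi$ has compact level sets [12, Corollary 14.2.2]. So (P) has an optimal solution $x''=x+se+z$. At $y=0$ we have $x_y=x$ and $\nabla h(0)=z$, and (5.1) gives $s\le\kappa|z|<t$. Now (4.4) yields the cone condition, and Theorem 4.6 applies. $\square$

## 6. The Examples Revisited

**Example 1.** Separable functions are conformally convex with the coordinate frame. So Theorems 4.3, 5.1 and 5.2 apply to all the examples of [1].

For the entropy, let $x_0$ be feasible and let $t>0$ satisfy $t\ge\max_i\log x_{0i}$. Put $\xi_i=\max(\log x_{0i},-t)$. Each coordinate contributes at most $\exp(-t)$ to $r(x_0,\xi)$. By (B) there is a $y$ with

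$$|y|\le\kappa(\sqrt n\,t+|c|),\qquad h(y)\ge\inf(\mathrm P)-n\exp(-t).$$

This logarithmic dependence of $|y|$ on the accuracy is known from [16], with a different constant.

For $-\sum\sqrt{x_i}$, take any $t>0$ and put $\xi_i=\max(-1/(2\sqrt{x_{0i}}),-t)$. Each coordinate contributes at most $1/(4t)$. So there is a $y$ with

$$|y|\le\kappa(\sqrt n\,t+|c|),\qquad h(y)\ge\inf(\mathrm P)-\frac n{4t}.$$

The order $1/t$ is exact: for $n=1$, $A=1$ and $b=c=0$ we have $\inf(\mathrm P)=0$ and $h(y)=-1/(4|y|)$ for $y<0$. Neither estimate assumes superconsistency or orthogonality.

**Example 2.** The first sum is conformally convex by a) and b) of Section 4.

The function $\log\sum_k\exp u_k$ is the conjugate of $\sum_k p_k\log p_k$ restricted to $\sum_k p_k=1$, which is conformally convex by a) and b). Theorem 4.7 and c) therefore cover the second term.

The Hessian of the last term lies between $2I$ and $3I$, so that term satisfies the cone condition with $\delta=2/3$. Hence $f$ is conformally convex, and Theorem 5.2 holds for it in full.

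**Example 3.** The disc is not a polyhedron, so Proposition 4.8(b) explains the failure of (M). The same test excludes $-\log\det X$ and $\operatorname{tr}(X\log X)$ on symmetric matrices of order at least two. For each of these functions, (M) already fails for some single constraint.

**Example 4.** Polyhedral domains are not enough. The Hessian of $\exp|x|^2$ is a positive multiple of $I+2xx^T$. With $x=(t,1)$, $e=(0,1)$ and $u=(-\delta/2,1)\in K(e,\delta)$,

$$\langle(I+2xx^T)u,e\rangle=3-\delta t,$$

which is negative for large $t$. So the cone condition fails for every $\delta$. By Theorems 4.7 and 5.3, each of (B), (M), (S) and (5.1) fails for some $A$, although every dual of this function is unconstrained.
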